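# Tree-Shaped Monadic Datalog Is Not Polynomial-Query Learnable Without Invented Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Datalog synthesizers such as Difflog choose among candidate rules that are supplied in advance. We ask whether interaction with an ideal user can replace these candidates. The user runs the intended program on any database, reveals all of its relations, and answers each wrong hypothesis with a counterexample.

We show that exact learning is infeasible even for recursive programs with unary heads, tree-shaped bodies of constant depth, and a single binary relation. For targets of size $s$, a learner that invents no predicates needs queries of total size $2^{s^{\Omega(1)}}$. The bound is unconditional, uses counterexamples of polynomial size, and allows hypotheses with rules of any shape and with Difflog-style weights. It answers negatively the question of Konev, Lutz, Ozaki and Wolter whether $\mathcal{EL}_{\mathsf{lhs}}$ with inverse roles is polynomially learnable. If target bodies may also contain self-loops, a polynomial-query learner whose unweighted hypotheses invent only unary predicates must invent $s^{\Omega(1)}$ of them. With unlimited computation time, polynomially many suffice.

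## 1 Introduction

Programming by example lets users obtain Datalog programs without writing rules. Si et al. [2019] cast this task as *rule selection*: given a set of candidate rules, find a subset that fits the examples. Their system, Difflog, attaches a weight to each candidate and optimizes the weights numerically. The candidates come from repeatedly editing chain rules. Any rule can be reached in this way, but the number of possible rules grows exponentially with their length.

Can a synthesizer discover the rules it needs by questioning the user? Suppose the user can run the intended program on any database and show every derived tuple. Selection is then easy: present the body of each candidate as a database, and keep the candidate if its head is derived. What remains is to find the candidates.

Known results give reason for optimism. Propositional Horn theories can be learned from queries in polynomial time [Angluin et al., 1992]. So can recursive rules with unary heads and tree-shaped bodies, provided that all edges point away from the head variable [Konev et al., 2018]. Konev et al. left open the case in which edges may point either way.

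We prove that this case is not learnable. The obstacle is that recursion can hide a rule even when every relation is visible. Our targets consist of public rules and randomly chosen secret rules. On any database the learner is likely to try, the secret choice does not affect the output, because the same conclusions also follow by a longer derivation. On the positive counterexamples that the learner receives, this longer derivation is circular.

**Contributions.**

1. An unconditional $2^{s^{\Omega(1)}}$ bound on the total query size for exactly learning tree-shaped monadic programs without invented predicates (Theorem 2).
2. A dichotomy for these programs under learning from entailment: they are polynomially learnable exactly when no relation may be traversed in both directions (Corollary 3).
3. For targets that may also contain self-loops, a trade-off between query size and the number of invented unary predicates (Theorem 4). A standard halving argument shows that enough invention removes the obstacle (Proposition 5).

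## 2 Related Work

**Learning Horn theories.** We work in the query model of Angluin [1988]. Khardon [1999] learns function-free Horn expressions at a cost exponential in the number of variables per rule, and identifies this dependence as the main gap in his bounds. Theorem 2 shows that, for clausal hypotheses without equality or inequality, it cannot be made polynomial even for tree-shaped monadic targets.

**Database queries and ontologies.** Non-recursive rules from input to output relations are learnable with queries [ten Cate et al., 2013]. Acyclic conjunctive queries need only membership queries [ten Cate and Dalmau, 2021], and that paper suggests studying acyclic monadic Datalog next. Konev et al. [2018] learn the one-way fragment $\mathcal{EL}_{\mathsf{lhs}}$ in polynomial time. They also prove a lower bound for full $\mathcal{EL}$, which relies on existential quantifiers in rule heads and so does not apply to Datalog.

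**Techniques.** Answering queries according to a concept outside the target class is the idea behind approximate fingerprints [Angluin, 1990] and certificate lower bounds [Hellerstein et al., 1996]. Our rules $r_1$–$r_3$ are the usual Datalog encoding of local consistency [Kolaitis and Vardi, 1995]. Polynomial hashing and direct products of examples are also standard. Proposition 5 adapts the sampled-majority algorithm of Bshouty et al. [1996].

## 3 The Interactive Synthesis Problem

### 3.1 Tree Programs

A *database* is a finite set of constants with a set of tuples over them. Rules contain no constants, negation, equality or inequality. For a program $P$, let $P(D)$ be the least database that contains $D$ and is closed under $P$. We call $D$ a *model* of $P$ if $P(D)=D$.

A *tree program* uses unary and binary relations and has only unary heads. In each rule, the variables and binary atoms form an undirected tree, without self-loops or parallel edges. Depth is measured from the head variable. For example:

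$$
\begin{aligned}
\mathsf{carrier}(x)&\leftarrow \mathsf{parent}(x,y),\ \mathsf{affected}(y).\\
\mathsf{atRisk}(x)&\leftarrow \mathsf{parent}(z,x),\ \mathsf{parent}(z,y),\ \mathsf{affected}(y).
\end{aligned}
$$

The first rule traverses $\mathsf{parent}$ in one direction, and the second in both. Tree programs are exactly the $\mathcal{EL}_{\mathsf{lhs}}$ ontologies with inverse roles. A *looped tree program* may also have body atoms of the form $E(x,x)$.

A *weighted program* $H$ has rule weights in $[0,1]$ and a threshold $\theta\in(0,1]$. As in Difflog, the value of a derivation is the product of its rule weights. Then $H(D)$ consists of $D$ and all tuples with a derivation of value at least $\theta$. Ordinary programs have all weights equal to $1$.

### 3.2 Synthesis as Exact Learning

**Problem 1 (Interactive Synthesis).** The learner knows the schema of a target program $P$. It must find a hypothesis $H$ with $H(D)=P(D)$ for all $D$, using two kinds of queries:

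- An *evaluation query* presents $D$ and receives $P(D)$.
- An *equivalence query* presents $H$. The teacher accepts it or returns a *counterexample* $D$ with $H(D)\ne P(D)$.

We count the final answer as an equivalence query. An *invented predicate* is a relation of $H$ outside the schema. It starts empty and is omitted from $H(D)$.

A class is *polynomial-query learnable* if some learner keeps the total size of its queries polynomial in the sizes of $P$ and of the largest counterexample received so far. In *learning from entailment*, the model of Konev et al., hypotheses are tree programs over the schema and all databases exchanged are trees. A membership query in that model asks about one tuple of $P(D)$.

A learner stays within *budget* $T$ if it makes at most $T$ queries, each database it presents has at most $T$ constants, and each hypothesis has at most $T$ rules. Rule length and computation time are unrestricted.

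**Theorem 2.** *For all large $n$ there is a family of tree programs of size $\mathrm{poly}(n)$ and depth at most $18$, over one binary and $\mathrm{poly}(n)$ unary relations, with the following property. Take any randomized learner whose hypotheses are weighted programs without invented predicates. For some target in the family and some teacher, with probability $1-o(1)$, every hypothesis presented within budget $2^{n/2}$ is rejected by a counterexample of size $\mathrm{poly}(n)$. This counterexample is a tree whenever the hypothesis is a tree program.*

The bound is $2^{s^{\Omega(1)}}$ in the target size $s$. We have not optimized the exponent.

**Corollary 3.** *For each binary relation, fix the directions in which rule bodies may traverse it, and allow any number of unary relations. If no relation is allowed in both directions, the resulting tree programs are learnable from entailment in polynomial time. Otherwise they are not polynomial-query learnable from entailment.*

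In the first case, reversing some relations gives $\mathcal{EL}_{\mathsf{lhs}}$, which Konev et al. learn in polynomial time. The second case follows from Theorem 2.

**Theorem 4.** *For all large $n$ there is a family of looped tree programs of size $\mathrm{poly}(n)$ with the following property. Let $12(j+1)\le n$. Take any randomized learner whose hypotheses are unweighted programs with at most $j$ invented predicates, all unary. For some target in the family and some teacher, with probability $1-o(1)$, every hypothesis presented within budget $2^{n/(12(j+1))}$ is rejected by a counterexample of size $\mathrm{poly}(n)$.*

A polynomial-query learner of this kind therefore needs $j=\Omega(n/\log n)$, although the target has no hidden relations.

**Proposition 5.** *Tree programs and looped tree programs are polynomial-query learnable by hypotheses of the same shape with invented unary predicates.*

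All proofs are in the Appendix.

## 4 A Family of Hard Programs

We first build programs over a binary relation $E$ and unary relations, one of which is $\mathsf{loop}$. A database is *coherent* if $\mathsf{loop}(x)$ implies $E(x,x)$. Neither relation is ever derived. Section 5.2 eliminates $\mathsf{loop}$.

### 4.1 Describing Sets of Strings

Fix a prime $q$ with $64n^5<q\le128n^5$, and let

$$\ell=8n^2,\qquad K=nq+1,\qquad \Theta=nK\le \ell q/4 .$$

For $1\le t\le n$, the *registers of level $t$* are a bit $b_t$ and a hash $h_{t,\lambda}\in\mathbb F_q$ for each $\lambda\in\mathbb F_q$. On a binary string $u$ of length at least $t$, their values are

$$b_t(u)=u_t,\qquad h_{t,\lambda}(u)=\sum_{i\le t}u_i\lambda^{i-1}.$$

Two distinct strings of length $t$ collide for fewer than $n$ values of $\lambda$. Since $\binom{\ell}{2}n<q/2$, we have:

> **(H)** On any set of at most $\ell$ strings of length $t$, the map $h_{t,\lambda}$ is injective for more than $q/2$ values of $\lambda$.

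A *pattern* assigns values to at most five registers. A string *matches* a pattern if it gives the registers those values. A pattern is *illegal* if it assigns all registers of an equation

$$h_{t,\lambda}=h_{t-1,\lambda}+b_t\lambda^{t-1}$$

and violates it. Here $h_{0,\lambda}$ stands for $0$.

A *cell* is a pattern that assigns one hash register and nothing else. It is *final* if that register has level $n$. List the cells as $c_1,\dots,c_m$, where $m=nq^2$. Each $u\in\{0,1\}^n$ matches exactly $K-1$ cells.

The *labels* are the final cells and two symbols $\top,\bot$. Every string matches $\top$, and none matches $\bot$.

### 4.2 The Public Rules

Besides $\mathsf{loop}$, the unary relations are:

- $Z_\alpha$ for each pattern $\alpha$;
- $L_c$ for each label $c$;
- counters $Q_{i,k}$ for $0\le i\le m$ and $0\le k\le\Theta$;
- a goal $W$.

Think of a constant as a set of strings, with $Z_\alpha(x)$ saying that no string in $x$ matches $\alpha$. We call $\alpha$ *dead* at $x$ if $Z_\alpha(x)$ holds, and *live* otherwise. Write $x\xrightarrow{c}y$ for the atoms $E(x,y),L_c(y)$.

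The public program $P_0$ has all instances of the following rules, where $c$ ranges over final cells.

$$
\begin{array}{lll}
r_1:&Z_\alpha(x)\leftarrow E(x,y) & \alpha\text{ illegal}\\
r_2:&Z_\beta(x)\leftarrow Z_\alpha(x) & \alpha\subset\beta\\
r_3:&Z_\alpha(x)\leftarrow\bigwedge_a Z_{\alpha\cup\{g\mapsto a\}}(x) & |\alpha|\le4,\ g\text{ a register not in }\alpha\\
r_4:&Z_{\{b_i\mapsto a\}}(y)\leftarrow x\xrightarrow{c}y,\ Z_{c\cup\{b_i\mapsto a\}}(x)\\
r_5:&L_c(y)\leftarrow x\xrightarrow{\bot}y,\ Z_c(x)\\
r_6:&L_c(y)\leftarrow x\xrightarrow{\top}y,\ \bigwedge_{c'}Z_{c'}(x) & c'\text{ over the other cells of }c\text{'s register}\\
r_7:&Q_{0,0}(x)\leftarrow\bigwedge_c\big(x\xrightarrow{c}y_c,\ W(y_c)\big) & c\text{ over the cells of one }h_{n,\lambda}\\
r_8:&Q_{i,k}(x)\leftarrow Q_{i-1,k}(x),\ Z_{c_i}(x)\\
r_9:&Q_{i,k+1}(x)\leftarrow Q_{i-1,k}(x)\\
r_{10}:&W(x)\leftarrow Q_{m,k}(x)
\end{array}
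$$

Rule $r_4$ treats a $c$-child of $x$ as the part of $x$ that matches $c$. Suppose all parts for some hash satisfy $W$. Then $r_7$–$r_{10}$ derive $W(x)$, provided that at most $\Theta$ cells are live at $x$.

### 4.3 The Secret Rules

Define the following bodies, with fresh variables at each use:

$$
\begin{aligned}
\mathrm{sink}(z)&:\quad \mathsf{loop}(z),\ L_\top(z),\ L_\bot(z)\\
\mathrm{tail}(x)&:\quad x\xrightarrow{\bot}y,\ E(y,z),\ \mathrm{sink}(z)\\
\mathrm{ready}(x)&:\quad \mathrm{tail}(x),\ x\xrightarrow{\top}y,\ \mathsf{loop}(y),\ \mathrm{tail}(y)\\
\mathrm{skel}(x)&:\quad \textstyle\bigwedge_{c\text{ final}}\big(x\xrightarrow{c}y_c,\ \mathrm{ready}(y_c)\big).
\end{aligned}
$$

Let $\chi$ colour the cells with $K$ colours. The *target* $P_\chi$ consists of $P_0$ and one secret rule for each colour $k$:

$$W(x)\leftarrow\mathrm{skel}(x),\ \bigwedge_{\chi(c_i)=k}Z_{c_i}(x).$$

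The *reference program* $P^*$ is exponentially large and does not depend on $\chi$. It consists of $P_0$ and one rule for each $u\in\{0,1\}^n$:

$$\rho_u:\quad W(x)\leftarrow\mathrm{skel}(x),\ \bigwedge_{i\le n}Z_{\{b_i\mapsto1-u_i\}}(x).$$

**Lemma 6.** *Let $D$ be coherent with $N$ constants. For uniformly random $\chi$, we have $P_\chi(D)=P^*(D)$ with probability at least $1-NKe^{-n}$.*

The idea is that a secret rule is unlikely to fire where many cells are live. Where few are live, some hash splits $x$ into single strings. The rules $\rho_u$ then fire at the children, and the public rules derive $W(x)$ anyway.

## 5 Refuting Small Hypotheses

### 5.1 Two Kinds of Counterexamples

The constants of our counterexamples are nonempty sets $Y\subseteq\{0,1\}^n$ and two symbols $\mathsf d,\mathsf z$. The following conventions apply throughout:

- $Z_\alpha(Y)$ holds iff no string of $Y$ matches $\alpha$.
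- $L_c(Y)$ holds iff every string of $Y$ matches $c$.
- All $Z$, $Q$ and $W$ tuples hold at $\mathsf d$ and $\mathsf z$, and all $L$ tuples hold at $\mathsf z$.
- $\mathsf{loop}(v)$ holds iff $E(v,v)$ does.

**The database $S_u$.** Its constants are $\mathsf a=\{u\}$, $\mathsf d$ and $\mathsf z$. Its edges are

$$\mathsf a\to\mathsf a,\qquad \mathsf a\to\mathsf d,\qquad \mathsf d\to\mathsf z,\qquad \mathsf z\to\mathsf z.$$

The tuple $L_c(\mathsf d)$ holds iff $u$ does not match $c$. No $Q$ or $W$ tuple holds at $\mathsf a$. The public derivation of $W(\mathsf a)$ is circular here, since $\mathsf a$ is its own child.

**The database $M_X$.** Let $X\subseteq\{0,1\}^n$ with $|X|\ge q\ell$. For a label $c$, let $X_c$ be the set of strings in $X$ that match $c$. Call a set *large* if it has at least $\ell$ elements. Let $\mathcal Y$ be the family of large sets $X_c$, which includes $X=X_\top$.

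The constants of $M_X$ are $\mathcal Y\cup\{\mathsf d,\mathsf z\}$, so there are at most $q^2+3$ of them. Its edges are

$$X\to Y\ \text{ and }\ Y\to Y\ \ (Y\in\mathcal Y),\qquad X\to\mathsf d,\qquad v\to\mathsf z\ \ (v\ne X).$$

The tuple $L_c(\mathsf d)$ holds iff $X_c$ is not large. No member of $\mathcal Y$ satisfies $W$, and $X$ has no $Q$ tuples. For $Y\ne X$, the tuple $Q_{i,k}(Y)$ holds iff at most $k$ of $c_1,\dots,c_i$ are live at $Y$.

In the direct product $\prod_{u\in X}S_u$, a tuple holds iff it holds in every coordinate. For an element $\tau$ of this product, let $Y_\tau=\{u:\tau_u=\mathsf a\}$, and define

$$
\pi(\tau)=\begin{cases}
\mathsf z&\text{if some }\tau_u=\mathsf z,\\
Y_\tau&\text{if no }\tau_u=\mathsf z\text{ and }Y_\tau\in\mathcal Y,\\
\mathsf d&\text{otherwise.}
\end{cases}
$$

**Lemma 7.**

1. *$P^*(S_u)\setminus S_u$ is nonempty and consists of $Q$ and $W$ tuples at $\mathsf a$.*
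2. *$M_X$ is a model of $P^*$.*
3. *$\pi$ is a homomorphism from $\prod_{u\in X}S_u$ to $M_X$.*

Thus a rule that derives a missing tuple in $q\ell$ of the databases $S_u$ is refuted by a small model. A hypothesis that agrees with $P^*$ on all these databases needs exponentially many rules.

### 5.2 Removing Self-Loops

For Theorem 4, we simply replace $\mathsf{loop}(x)$ by $E(x,x)$. For Theorem 2, we simulate a self-loop by walking along a path and back.

Take one binary relation $F$ and new unary relations $\mathsf{vtx},\mathsf{port},\mathsf{edge},\mathsf{same}$. Write

$$\mathrm{link}(p,x,w):\quad F(p,x),\ \mathsf{vtx}(x),\ F(p,w),\ \mathsf{port}(w).$$

Obtain $\widehat P$ from $P$ by the following substitutions, with fresh $p,p',w$:

$$
\begin{aligned}
E(x,y)&\ \mapsto\ \mathrm{link}(p,x,w),\ \mathsf{edge}(p),\ \mathrm{link}(p',y,w),\ \mathsf{same}(p'),\\
\mathsf{loop}(x)&\ \mapsto\ \mathrm{link}(p,x,w),\ \mathsf{edge}(p),\ \mathsf{same}(p).
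\end{aligned}
$$

Edges become paths of length four, and loops become pendant paths of length two. Hence $\widehat P_\chi$ is a tree program of depth at most $18$ and size $\mathrm{poly}(n)$.

The same two formulas *decode* any database over the new schema into one over the old schema. The decoding is coherent, as one sees by taking $p'=p$. The program $\widehat P$ derives exactly the tuples that $P$ derives on the decoding. So Lemma 6 holds for $\widehat P_\chi$ and $\widehat P^*$ on every database.

## 6 Conclusion

An ideal user cannot replace the candidate rules of a Datalog synthesizer at polynomial query cost, if the synthesizer must identify the target exactly and stay within its vocabulary. This holds already for tree-shaped monadic programs over one binary relation, and rule weights do not help. Invented predicates do reduce the query cost, though our upper bound ignores computation time. We leave open whether Theorem 4 holds without self-loops, and the least depth at which Theorem 2 holds.

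## A Proof of Lemma 6

Fix a coherent model of $P_0$ and a constant $x$ with an outgoing edge. By $r_1$–$r_3$, the patterns live at $x$ are legal and closed under restriction. Moreover, a live pattern on at most four registers has a live extension to any further register.

Let $\alpha$ be a cell or the empty pattern. We say that $\alpha$ *pins* $w\in\{0,1\}^t$ at $x$ if $\alpha\cup\{b_i\mapsto1-w_i\}$ is dead for every $i\le t$. A dead cell pins every string.

**Claim A.** *If $\alpha$ pins $w$, every live pattern containing $\alpha$ agrees with $w$ on its registers of level at most $|w|$.*

*Proof.* For bits, this follows from closure under restriction. For a register $h_{i,\lambda}$, use induction on $i$. Restrict the pattern to $\alpha$ and $h_{i,\lambda}$. Extend it to $b_i$ and, if $i>1$, to $h_{i-1,\lambda}$. The result is live and has at most four registers. It agrees with $w$ on $b_i$ and $h_{i-1,\lambda}$, so by legality it agrees on $h_{i,\lambda}$. ∎

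**Claim B.** *If at most $\Theta$ cells are live at $x$, there is a $\lambda$ such that every cell of $h_{n,\lambda}$ pins a string of length $n$.*

*Proof.* For $t=0,\dots,n$, we construct a set $A_t$ of at most $\ell/2$ patterns such that each $\alpha\in A_t$ pins a string $w(\alpha)$ of length $t$. The set $A_0$ contains just the empty pattern. For $t\ge1$, the set $A_t$ consists of all live cells of some register $h_{t,\lambda_t}$.

Given $A_t$, let $Y$ consist of the one-bit extensions of the strings $w(\alpha)$, so $|Y|\le\ell$. Since $\Theta\le\ell q/4$, fewer than $q/2$ registers $h_{t+1,\mu}$ have more than $\ell/2$ live cells. By (H), we can therefore choose $\mu$ such that $h_{t+1,\mu}$ has at most $\ell/2$ live cells and is injective on $Y$. Put $\lambda_{t+1}=\mu$.

Let $c=\{h_{t+1,\mu}\mapsto a\}$ be live. Consider any live pattern $c\cup\{b_i\mapsto e\}$ with $i\le t+1$; such patterns exist. Extend it to a live pattern $\beta$ on the registers

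$$h_{t+1,\mu},\quad b_i,\quad b_{t+1},\quad h_{t,\mu},\quad h_{t,\lambda_t},$$

omitting the last two if $t=0$. Then $\beta$ contains some $\alpha\in A_t$. Let $w\in Y$ be $w(\alpha)$ followed by $\beta(b_{t+1})$.

Claim A and legality give $e=w_i$ and $a=h_{t+1,\mu}(w)$. By injectivity, $w$ depends only on $a$, and not on $i$, $e$ or $\beta$. Hence $c$ pins $w$, which completes the induction. Take $\lambda=\lambda_n$. ∎

**Claim C.** *If $\mathrm{ready}(x)$ holds and the empty pattern pins $u\in\{0,1\}^n$ at $x$, then $\mathrm{skel}(x)$ holds.*

*Proof.* Let $y^\top$ and $y^\bot$ be the children of $x$ that witness $\mathrm{ready}(x)$. Both are ready. Indeed, $y^\top$ satisfies $\mathrm{tail}$ and, by coherence, is its own $\top$-child. The constant $y^\bot$ has an edge to a sink, which witnesses all other variables of $\mathrm{ready}(y^\bot)$.

By Claim A, every cell that $u$ does not match is dead at $x$. Let $c$ be a final cell. If $u$ matches $c$, then $r_6$ gives $L_c(y^\top)$. Otherwise $r_5$ gives $L_c(y^\bot)$. ∎

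*Proof of Lemma 6.* Suppose the body of $\rho_u$ holds at $x$ in $P_\chi(D)$. By Claim A, at most $K-1$ cells are live at $x$. So some colour has no live cell, and its secret rule gives $W(x)$. Thus $P^*(D)\subseteq P_\chi(D)$ for every $\chi$.

For the converse, let $M=P^*(D)$, which does not depend on $\chi$. At a constant of $M$ with more than $\Theta$ live cells, a given colour misses all of them with probability at most

$$(1-1/K)^\Theta\le e^{-n}.$$

With probability at least $1-NKe^{-n}$, this happens for no such constant and no colour. We show that $M$ is then a model of $P_\chi$.

Suppose the body of a secret rule holds at $x$, with children $y_c$. Then at most $\Theta$ cells are live at $x$. Take $\lambda$ from Claim B, and let $c$ be any cell of $h_{n,\lambda}$. It pins some $u$ at $x$. By $r_4$, the empty pattern pins $u$ at $y_c$. Claim C gives $\mathrm{skel}(y_c)$, so $\rho_u$ gives $W(y_c)$.

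Now $r_7$ gives $Q_{0,0}(x)$. Applying $r_8$ at dead cells and $r_9$ at live cells gives $Q_{m,k}(x)$ for some $k\le\Theta$. Finally, $r_{10}$ gives $W(x)$. ∎

## B Proof of Lemma 7

We first check $r_1$–$r_6$ in both $S_u$ and $M_X$.

- Rules $r_1$–$r_3$ hold at set constants by the definition of $Z_\alpha$.
- Every edge into a set constant comes from a superset of it. Hence $r_4$ and $r_6$ hold when $y$ is a set. Rule $r_5$ does not apply there, since no set has label $\bot$.
- At $\mathsf d$, all $Z$ tuples hold and $L_\top$ fails, so only $r_5$ needs checking. The sole predecessor of $\mathsf d$ is $\{u\}$ or $X$. If $c$ is dead there, then $L_c(\mathsf d)$ holds by definition.
- At $\mathsf z$, all unary tuples hold.

**Part 1.** Adding all $Q$ and $W$ tuples at $\mathsf a$ preserves $r_1$–$r_6$ and satisfies the heads of all other rules. So $P^*$ derives nothing else. The constant $\mathsf a$ is ready, and the empty pattern pins $u$ there. Claim C, applied in $P^*(S_u)$, and $\rho_u$ give $W(\mathsf a)$.

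**Part 2.** It remains to check the rules with head $Q$ or $W$ at members of $\mathcal Y$.

Since $|X|\ge q\ell$, each register $h_{n,\lambda}$ has a cell $c$ with $X_c$ large. All $c$-children of $X$ then lie in $\mathcal Y$ and lack $W$. So $r_7$ does not fire at $X$, and neither do $r_8$–$r_{10}$.

At $Y\ne X$, rules $r_7$–$r_9$ hold by the definition of the $Q$ tuples. By (H), a large set has more than $\ell q/2>\Theta$ live cells, so $r_{10}$ does not fire.

No $\rho_u$ fires at a set containing two strings.

**Part 3.** Consider an edge $\tau\to\tau'$ of the product. If all coordinates of $\tau$ are $\mathsf a$, then $\pi(\tau)=X$ and $\pi(\tau')\ne\mathsf z$. Otherwise $\pi(\tau)\ne X$ and $\pi(\tau')=\mathsf z$. In both cases the image is an edge.

For unary tuples, there is nothing to check if $\pi(\tau)=\mathsf z$.

If $\pi(\tau)=Y\in\mathcal Y$, every relation true at $\tau$ is true at $\mathsf a$ in each $S_u$ with $u\in Y$. It is therefore $\mathsf{loop}$, or a relation $Z_\alpha$ or $L_c$ true at $Y$.

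If $\pi(\tau)=\mathsf d$, then some coordinate is $\mathsf d$, so $\mathsf{loop}(\tau)$ fails. If $L_c(\tau)$ holds, then $Y_\tau=X_c$. This set is not large, so $L_c(\mathsf d)$ holds. All other unary tuples hold at $\mathsf d$. ∎

## C Proof of Theorem 2

The family consists of the programs $\widehat P_\chi$.

**Encoding the counterexamples.** For $G=S_u$ or $G=M_X$, define $G^\sharp$ as follows.

- Each constant $v$ of $G$ gives a *vertex* $v$, marked $\mathsf{vtx}$, and a *port* $\bar v$, marked $\mathsf{port}$. The vertex keeps the $Z$, $L$, $Q$ and $W$ tuples of $v$.
- There is one extra constant $\circ$, with no unary tuples.
- Each ordered pair $(v,w)$ gives a *link* $\langle v,w\rangle$, with $F$-edges to $v$, $\bar w$ and $\circ$. It is marked $\mathsf{edge}$ iff $E(v,w)$ holds, and $\mathsf{same}$ iff $v=w$.

Let $\widehat S_u$ be $S_u^\sharp$ without $\circ$ and without the unmarked links. It is a path on eleven constants.

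The databases $\widehat S_u$ and $M_X^\sharp$ decode to $S_u$ and $M_X$, plus constants that occur in no tuple. So parts 1 and 2 of Lemma 7 hold for them, with $\widehat P^*$ in place of $P^*$.

Part 3 also carries over. Apply $\pi$ to elements of $\prod_{u\in X}\widehat S_u$ whose coordinates are all vertices or all ports. If all coordinates are links, apply $\pi$ to both components. Send every other element to $\circ$.

Unary tuples occur only at elements of the first three kinds, and they are preserved because $\pi$ is a homomorphism. An $F$-edge starts at an element consisting of links. It ends at their vertices, at their ports, or at a mixture, which is sent to $\circ$. We thus have a homomorphism to $M_X^\sharp$ that sends $(\mathsf a,\dots,\mathsf a)$ to $X$.

**Refuting a hypothesis.** Let $H$ be a weighted program with at most $2^{n/2}$ rules and threshold $\theta$. If $H$ differs from $\widehat P^*$ on some $\widehat S_u$, we use that path as the counterexample.

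Otherwise, for each $u$, some tuple outside $\widehat S_u$ has a derivation of value at least $\theta$. A lowest such tuple in this derivation follows from $\widehat S_u$ by a single rule, whose weight is at least $\theta$. It therefore belongs to $H(\widehat S_u)$. By Lemma 7(1), it is a $Q$ or $W$ tuple at $\mathsf a$.

By pigeonhole, one rule $r$ plays this role for all $u$ in a set $X$ with $|X|\ge2^{n/2}\ge q\ell$. The matches of its body combine into a match in the product. This gives a match $f$ in $M_X^\sharp$ that sends the head variable to $X$. Since $X$ has no $Q$ or $W$ tuple,

$$H(M_X^\sharp)\ne M_X^\sharp=\widehat P^*(M_X^\sharp).$$

This counterexample has $O(q^4)$ constants.

**Making the counterexample a tree.** Suppose the body of $r$ is a tree. Let $C$ be the part of $M_X^\sharp$ induced by the vertices, ports and marked links that do not involve $\mathsf z$. It is a tree, because $M_X$ without $\mathsf z$ and without self-loops is a star.

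For each $F$-edge between a constant of $C$ and a constant $b\notin C$, do the following:

1. Attach to $C$, by a corresponding edge, a fresh copy $b'$ of $b$ with the same unary tuples.
2. Add fresh constants $p,y$ that satisfy every unary relation, and add $F(p,y)$.
3. Add $F(b',y)$ if $b$ is a link. Otherwise $b=\circ$, and we add $F(p,b')$.

The result $N_X$ is a tree with $O(q^4)$ constants.

The body of $r$ still matches at $X$. Follow $f$ outward from the head variable as long as it stays in $C$. Where a branch first leaves $C$, use the corresponding copy $b'$. Send each variable below that point to $p$ if $f$ maps it to a link, and to $y$ otherwise.

To see that $N_X$ is a model of $\widehat P^*$, note that no copied link is marked $\mathsf{same}$. A copied link is marked $\mathsf{edge}$ only if it copies $\langle v,\mathsf z\rangle$ and is attached to a vertex $v\ne X$. Copies of $\circ$ have no marks.

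So each decoded edge is an edge of $M_X$ between vertices of $C$, an edge from some $v\ne X$ to a fresh $y$, or a self-loop at a fresh $y$. Sending every fresh $p$ and $y$ to $\mathsf z$ therefore maps all decoded tuples into $M_X$, and leaves the $Z$, $L$, $Q$ and $W$ tuples of each constant unchanged. A violated rule of $P^*$ would thus be violated in $M_X$, contrary to Lemma 7(2). Hence $H(N_X)\ne N_X=\widehat P^*(N_X)$.

**The teacher.** Consider the following script, which does not depend on $\chi$. It answers evaluation queries by $\widehat P^*$. It answers each hypothesis with the counterexample constructed above, and can also name a tuple on which the hypothesis and $\widehat P^*$ differ.

Fix the learner's coins, and run it against the script until it stops or would exceed its budget. For large $n$, the run involves at most $2^{n/2}$ databases, each with at most $2^{n/2}$ constants. By Lemma 6, a random $\widehat P_\chi$ agrees with $\widehat P^*$ on all of them, except with probability at most

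$$2^nKe^{-n}=o(1).$$

When it agrees, every scripted answer is correct for $\widehat P_\chi$. By averaging, some fixed $\chi$ has this property with probability $1-o(1)$ over the coins. Its teacher follows the script whenever the scripted answer is correct, and otherwise gives any correct answer. ∎

## D Proof of Theorem 4

Use the programs $P_\chi$ with $\mathsf{loop}(x)$ read as $E(x,x)$, so that every database is coherent. Let $T=2^{n/(12(j+1))}$. Let $H$ have at most $T$ rules and at most $j$ invented unary predicates.

We show that $H$ differs from $P^*$ on some $S_u$ or some $M_X$. The teacher is then obtained exactly as in Appendix C.

Suppose $H$ agrees with $P^*$ on every $S_u$. Run $H$ on $S_u$, adding one new tuple at a time, until it first adds a tuple over the schema. This gives tuples $t_1,\dots,t_k$ with $k\le3j+1$. All but the last are invented, and $t_k$ is a $Q$ or $W$ tuple at $\mathsf a$.

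Record the rule used at each step, and whether its head is placed at $\mathsf a$, $\mathsf d$ or $\mathsf z$. The number of possible records is at most

$$(3T+1)^{3j+1}\le(4T)^{3(j+1)}\le2^{3n/4}.$$

So one record is shared by all $u$ in a set $X$ with $|X|\ge2^{n/4}\ge q\ell$.

Let $\delta$ send $\mathsf a,\mathsf d,\mathsf z$ to $X,\mathsf d,\mathsf z$. These are the values of $\pi$ on the three constant sequences. We need one property of $M_X$:

> For each $\tau$ in the product, there are $u\in X$ and an endomorphism $e$ of $M_X$ with $e(\delta(\tau_u))=\pi(\tau)$.

If $\pi(\tau)$ is $X$, $\mathsf d$ or $\mathsf z$, then $\tau$ has a coordinate equal to $\mathsf a$, $\mathsf d$ or $\mathsf z$ respectively, and the identity works. If $\pi(\tau)=Y\in\mathcal Y\setminus\{X\}$, take $u\in Y$, and let $e$ send $X$ to $Y$ and everything else to $\mathsf z$. This preserves unary tuples because $Y\subseteq X$. It preserves edges because $Y$ has edges to itself and to $\mathsf z$, and the only edge into $X$ is its self-loop.

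We now show by induction on $i$ that $H$ derives $\delta(t_i)$ on $M_X$. For $u\in X$, let $f_u$ be the match used at step $i$. Map each variable $v$ of that rule to $\pi((f_u(v))_{u\in X})$.

Body atoms over the schema hold by Lemma 7(3). For an invented body atom $I(v)$, apply the property above to $\tau=(f_u(v))_u$, obtaining $u$ and $e$. The tuple $I(f_u(v))$ is among $t_1,\dots,t_{i-1}$, so $H$ derives $I(\delta(f_u(v)))$ on $M_X$. Endomorphisms preserve derivability, so $H$ also derives $I(\pi(\tau))$. The rule therefore fires and yields $\delta(t_i)$.

The tuple $\delta(t_k)$ is a $Q$ or $W$ tuple at $X$. Hence $H(M_X)\ne M_X=P^*(M_X)$. ∎

## E Proof of Proposition 5

Let $\sigma$ be the schema. The learner keeps bounds $s$ and $N$, initially $1$. It also keeps the set $V$ of programs in the class that have at most $s$ bits and have not been refuted. Whenever $V$ is empty, it doubles $s$.

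Up to renaming, there are $2^{O(|\sigma|N^2)}$ pairs $(D,t)$ of a database with at most $N$ constants and a unary tuple over it. By Hoeffding's inequality, there are $P_1,\dots,P_r\in V$, with $r=O(|\sigma|N^2)$ odd, such that for every such pair the fraction of the $P_i$ that derive $t$ from $D$ is within $1/4$ of the corresponding fraction of $V$.

The hypothesis $H$ copies each unary relation $A$ into invented relations $A_1,\dots,A_r$ and runs $P_i$ on the $i$-th copies. It takes a majority vote by the rules

$$
\begin{aligned}
C^A_{i,1}(x)&\leftarrow A_i(x), & C^A_{i,k}(x)&\leftarrow C^A_{i-1,k}(x),\\
C^A_{i,k+1}(x)&\leftarrow C^A_{i-1,k}(x),\ A_i(x), & A(x)&\leftarrow C^A_{r,(r+1)/2}(x).
\end{aligned}
$$

So $H$ has the required shape and polynomial size, and $H(D)$ is the least superset of $D$ closed under the vote.

If a counterexample $D$ has more than $N$ constants, the learner sets $N$ to twice their number. Otherwise it asks for $P(D)$, and there are two cases.

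- If $P(D)$ is not closed under the vote, a majority derives from $P(D)$ a tuple that the target does not.
- If it is closed, then $H(D)\subsetneq P(D)$. The target derives each tuple of $P(D)\setminus H(D)$ from $H(D)$, and a majority does not.

Either way, at least a quarter of $V$ is refuted. The target is never refuted, so $s$ stays below twice its bit length. The learner therefore finishes in $O(s+\log N)$ rounds, each with queries of polynomial size. ∎
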